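\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Robust Projection Equations for General and Power-Law Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A projection theorem reduces estimation to a few sample averages, and this reduction can destroy robustness. We determine, up to logarithmic factors in the exponent, how many averages are needed to keep it. At any given point of any smooth $k$-parameter model, $\exp(k^{1/2+o(1)})$ fixed averages attain nearly the smallest gross-error sensitivity for all linear functions of the parameter at once. The exponent $1/2$ cannot be lowered, and earlier general bounds were exponential in $k$. The proof rests on a new partition theorem for real matrices of low rank. The result becomes global for mixture families and for power-law families with bounded likelihood ratios.
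\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $X_1,\ldots,X_n$ be an independent and identically distributed sample, and let $\Pi=\{p_\theta:\theta\in\Theta\}$ be a family of densities, where $\Theta\subseteq\R^k$ is open. For a statistic $f=[f_1,\ldots,f_m]^\top$, write $\bar f=\frac1n\sum_j f(X_j)$. The projection theorems in \cite{CsiszarS04,KumarS15,GayenK21} show that certain minimum divergence estimators depend on the sample only through such averages, provided the family is matched to the divergence. For example, on the power-law family $\mathbb{B}^{(\alpha)}$, where $p_\theta=[h+F(\theta)+w(\theta)^\top f]^{1/(\alpha-1)}$, the estimator of Basu et al. \cite{BasuHHJ98} solves a \emph{projection equation}
\begin{equation}
\label{eq:projection}
W\,\E_\theta[f(X)]=W\bar f .
\end{equation}
Here the rows of $W$ are the partial derivatives of $w$.

Gayen and Kumar \cite{GayenK21} developed this reduction in order to obtain estimators that are both simple and robust, and later related it to sufficiency \cite{GayenK23}. Robustness, however, need not survive the reduction. The location estimator that it gives for Student distributions is the sample mean (see also \cite{Navas26}). This leads to the following question. \emph{If $f$ may be chosen freely, how large must $m$ be for $\bar f$ to be as good as the whole sample for robust estimation?}

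A function $g$ in the span $\V$ of the statistics separates $p_\theta$ from $p_{\theta'}$ in the presence of outliers only if $\int g\,(p_\theta-p_{\theta'})$ is large compared with $\sup|g|$. Without the restriction to $\V$, the best ratio is $\|p_\theta-p_{\theta'}\|_1$, which governs the optimal bias \cite{DonohoL88}. We therefore want $\V$ to recover the $L^1$ norm, up to a factor $K$, on the $k$-dimensional tangent space of the model. Such a space is called $K$-norming. The general results known to us are of three kinds.
\begin{enumerate}
\item[(a)] Lewis' change of density \cite{Lewis78} gives $K=\sqrt k$ with $m=k$.
\item[(b)] Taking one test for each point of a net gives a constant $K$ with $m=e^{O(k)}$, as in the minimum distance method of Yatracos \cite{Yatracos85,DevroyeL01}. Barvinok's polytopes \cite{Barvinok14} interpolate between (a) and this, with $K$ of order $\sqrt{k/\ln m}$ up to a logarithm.
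\item[(c)] A $k$-dimensional subspace of $L^1$ embeds almost isometrically in an $\ell_1$ space of dimension close to $k$ \cite{BLM89,Talagrand90,ReisR26}. These embeddings do not control measures outside the subspace, and so do not control outliers. In fact, Figiel, Johnson and Schechtman \cite{FJS88} showed that an operator on $L^1$ of bounded norm that fixes $k$ independent normal variables has rank exponential in $k$.
\end{enumerate}
We show that the right exponent is $\sqrt k$, whatever the model. Writing $\ell=\ln(3k)$, we prove the following.
\begin{itemize}
\item[1.] Every $k$-dimensional subspace of $L^1$ has a $(1+\eta)$-norming space of dimension at most $\exp(C\sqrt k\,\ell^7/\eta)$ (Theorem \ref{thm:main}). Up to the factor $\ell^7$, this determines the worst-case trade-off between $m$ and $K$ (Corollary \ref{cor:tradeoff}).
\item[2.] At a given point of any smooth model, one statistic of this dimension nearly reproduces every bounded-influence estimator of every linear function of $\theta$. Both the sensitivity and the variance are matched, by an equation of the form (\ref{eq:projection}) (Theorem \ref{thm:local}).
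\item[3.] On mixture families, and on power-law families with bounded likelihood ratios, the same number of averages gives nearly the full guarantee of the Yatracos estimator (Theorem \ref{thm:global}).
\item[4.] A real matrix of rank $k$, suitably normalized, can be cut into $\exp(C\sqrt k\,\ell^6)$ rectangles on which its $L^1$ and $L^2$ norms agree, on average, up to a factor $C\ell$ (Theorem \ref{thm:partition}). This is the main tool.
\end{itemize}

For normal scores, the exponent $\sqrt k$ is suggested by the approximate rank of the gap Hamming problem. Polynomials of degree $\sqrt k$ give the upper bound there, as in \cite{BuhrmanCW98}, and the method of Razborov \cite{Razborov03} and Sherstov \cite{Sherstov11} gives the lower bound. We use both ideas. In a general model, the $L^1$ and $L^2$ norms of a score can differ by a factor $\sqrt k$ even after a change of density. The polynomial argument then needs degree $k$ and gains nothing. The partition theorem removes this obstacle.

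That theorem is a relative of Lovett's partition of Boolean matrices into constant rectangles \cite{Lovett16}, which was sharpened and extended in \cite{SudakovT23,HunterMST24}. Those results use a gap between the values of the entries, which we do not have. Cutting rows or columns to decrease a measure of rank goes back to Nisan and Wigderson \cite{NisanW95}. Our way of finding the cut was suggested by decompositions through noisy observations \cite{Eldan20}, and by the use of pairs among $\sqrt k$ random parities in \cite{MandeS20}.

Section \ref{sec:norming} introduces norming spaces. Section \ref{sec:partition} proves the partition theorem, and Section \ref{sec:main} deduces the main result. The statistical applications are in Section \ref{sec:applications}, and Section \ref{sec:summary} records what remains open. The lower bound is proved in the Appendix.

\section{Norming spaces: definition and examples}
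\label{sec:norming}
The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\ell:=\ln(3k)$. We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a tensor. The space $L^1$ is taken over an arbitrary $\sigma$-finite measure. The symbol $\|\cdot\|_1$ denotes its norm and also the total variation norm of a signed measure. We put $\|g\|_\infty=\sup|g|$.

\begin{definition}
Let $\F$ be a linear subspace of $L^1$. A linear space $\V$ of bounded measurable functions is \emph{$K$-norming} for $\F$ if
\[
\|e\|_1\le K\sup\Big\{\int ge:\ g\in\V,\ \|g\|_\infty\le1\Big\}\quad\text{for all } e\in\F .
\]
\end{definition}

\begin{example}[\textbf{Nets}]
\label{ex:net}
Let $\dim\F=k$ and $\delta\in(0,1/2)$, and let $\V$ be $(1+\delta)$-norming for $\F$. Suppose that $\V$ is finite-dimensional or consists of all bounded measurable functions. The unit sphere of $\F$ has a $\delta$-net of at most $(3/\delta)^k$ points. Choosing a maximizing $g$ for each of them gives a set $\mathcal G\subset\V$ of at most $(3/\delta)^k$ functions, bounded by $1$, such that
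\begin{equation}
\label{eq:net}
\max_{g\in\mathcal G}\int ge\ge(1-2\delta)\|e\|_1\quad\text{for all } e\in\F .
\end{equation}
The span of $\mathcal G$ gives the exponential bound of Section \ref{sec:intro}.
\end{example}

\begin{example}[\textbf{Linear statistics}]
\label{ex:lewis}
By \cite{Lewis78}, every $k$-dimensional $\F$ can be written as $\{\langle a,\xi\rangle q:a\in\R^k\}$, where $q$ is a probability density, $|\xi|^2=k$ and $\int\xi\xi^\top q=I$. For $e=\langle a,\xi\rangle q$ we have $\|e\|_1\le|a|$. The function $g=\langle a,\xi\rangle/(|a|\sqrt k)$ is bounded by $1$, and $\int ge=|a|/\sqrt k$. Hence the coordinates of $\xi$ span a $\sqrt k$-norming space.
\end{example}

The next result shows what cannot be achieved. Its proof is in the Appendix.

\begin{proposition}
\label{prop:lower}
Consider the spherical Student location family on $\R^k$ with $\nu\in(0,\infty]$ degrees of freedom, which includes the Cauchy and normal families. Let $\F$ be the span of the partial derivatives of $p_\theta$ at $\theta=0$. If $m\ge2$ and $\F$ has a $K$-norming space of dimension at most $m$, then $K\ge\sqrt k/(2\pi\lceil\log_2m\rceil)$.
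\end{proposition}

\section{A partition theorem for matrices of low rank}
\label{sec:partition}
In this section, the underlying probability spaces are finite and all their points have positive mass.

\subsection{\bf{Fourth moments and short descriptions}}
We first show that a cubic function of a random vector in $\R^r$ becomes nearly affine, with a small linear part, once about $\sqrt r$ bits of information about the vector are given.

\begin{lemma}
\label{lem:cubic}
Let $A\ge1$ and $\lambda\ge\sqrt r$. Let $x$ be a random vector in $\R^r$ with $\E[xx^\top]\preceq I$, and put $T=\E[x(x^{\otimes3})^\top]$. Suppose that, at every point,
\begin{equation}
\label{eq:pointwise}
|x|^2\le16r\quad\text{and}\quad\langle x,Tx^{\otimes3}\rangle\le4A\lambda^2r .
\end{equation}
Then there are a random matrix $H$ and a random vector $b$ on the same space such that $(H,b)$ takes at most $\exp\{CA(1+r/\lambda)\ln(3r)\}$ values and the loss
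\[
\mathcal L:=|Tx^{\otimes3}-Hx-b|^2+|H|^2+|b|^2/r
\]
satisfies $\E\mathcal L\le C\lambda^2|T|^2+A^{-1}\E|Tx^{\otimes3}|^2$.
\end{lemma}

\begin{IEEEproof}
(i) \emph{A decomposition of $T$.} Let $Q=\E[x^{\otimes2}(x^{\otimes2})^\top]$, an operator on $\R^r\otimes\R^r$. It has the same entries as $T$, so
\[
|Q|^2=|T|^2=\E\langle x,Tx^{\otimes3}\rangle\le4A\lambda^2r .
\]
For any matrix $B$ we have $\E(x^\top Bx)^2\le16r\,\E|Bx|^2\le16r|B|^2$. Thus $Q\preceq16rI\preceq16\lambda^2I$. Let $P$ be the spectral projection of $Q$ for the eigenvalues above $\lambda^{3/2}$, and let $Q_0=(I-P)Q$. Then
\begin{equation}
\label{eq:rankP}
\operatorname{rank}P\le4Ar/\lambda\quad\text{and}\quad Q_0^2\preceq\lambda^3I .
\end{equation}

The operator $Q_0$ commutes with the exchange of the two factors. Let $\widetilde Q$ be the sum of its three copies acting on the three pairs of factors of $(\R^r)^{\otimes3}$, and define
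\[
Y=T(I+\widetilde Q/\lambda)^{-1}:(\R^r)^{\otimes3}\to\R^r .
\]
Since $\widetilde Q$ commutes with permutations of the factors, $Y$ is symmetric in its three arguments. For $S\in\R^r\otimes\R^r$, let $Y[S]$ be the matrix of $z\mapsto Y(S\otimes z)$. From $T=Y+Y\widetilde Q/\lambda$ we get
\begin{gather}
\label{eq:split}
Tx^{\otimes3}=Y\big[x^{\otimes2}+3\lambda^{-1}Q_0x^{\otimes2}\big]x,\\
\label{eq:energy}
|Y|^2+6\lambda^{-1}\Tr\big(Y(Q_0\otimes I)Y^\top\big)\le|T|^2 .
\end{gather}
Call a random $S$ \emph{admissible} if $\E[SS^\top]\preceq C(\lambda^2I+\lambda Q_0)$. Since $\E|Y[S]|^2=\Tr(Y(\E[SS^\top]\otimes I)Y^\top)$, inequality (\ref{eq:energy}) gives
\begin{equation}
\label{eq:admissible}
\E|Y[S]|^2\le C\lambda^2|T|^2\quad\text{for admissible } S .
\end{equation}

(ii) \emph{A noisy description of $x$.} Let $g_1,g_2\in\R^r$ and $g_3\in\R^r\otimes\R^r$ be standard normal vectors, independent of each other and of $x$. Put
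\[
y_1=x+\sqrt\lambda\,g_1,\quad y_2=x+\sqrt\lambda\,g_2,\quad y_3=\lambda^{-1}Q_0x^{\otimes2}+\sqrt\lambda\,Q_0^{1/2}g_3 .
\]
Round $Px^{\otimes2}$ to a point $q$ of a $1$-net of the ball of radius $16r$ in the range of $P$. By (\ref{eq:rankP}), a net of at most $(1+32r)^{4Ar/\lambda}$ points will do. Define
\begin{equation}
\label{eq:Hb}
H=Y[y_1\otimes y_2+3y_3+2q],\qquad b=-Y[q](y_1+y_2).
\end{equation}
Expanding, and using (\ref{eq:split}) and the symmetry of $Y$, we find
\[
Hx+b-Tx^{\otimes3}=Y[S_1](g_1+g_2)+Y[S_2]x,
\]
where $S_1=\sqrt\lambda\,(x^{\otimes2}-q)$ and $S_2=\lambda\,g_1\otimes g_2+3\sqrt\lambda\,Q_0^{1/2}g_3$. The second moment operators of $y_1\otimes y_2$, $y_3$, $q$, $S_1$ and $S_2$ are bounded, respectively, by
\[
Q+(2\lambda+\lambda^2)I,\quad\lambda^{-2}Q_0^3+\lambda Q_0,\quad2(Q+I),\quad2\lambda(Q_0+I),\quad\lambda^2I+9\lambda Q_0 .
\]
So all five are admissible. Moreover, $S_1$ is independent of $g_1+g_2$, and $S_2$ is independent of $x$. By (\ref{eq:admissible}), the first two terms of $\mathcal L$ have mean at most $C\lambda^2|T|^2$. The third term obeys the same bound, because
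\[
\E|b|^2\le(64r+2\lambda)\,\E|Y[q]|^2\le(64r+2\lambda)\,34r\,|T|^2 .
\]

(iii) \emph{Discretization.} The triple $(y_1,y_2,y_3)$ is a fixed linear image of $z=\zeta+(g_1,g_2,g_3)$, where
\[
\zeta=\big(\lambda^{-1/2}x,\ \lambda^{-1/2}x,\ \lambda^{-3/2}Q_0^{1/2}x^{\otimes2}\big).
\]
Since $\langle x^{\otimes2},Qx^{\otimes2}\rangle=\langle x,Tx^{\otimes3}\rangle$, (\ref{eq:pointwise}) gives $|\zeta|^2\le36Ar/\lambda$. For a fixed value of $x$, let $\Omega_x$ be the set of $z$ at which $\mathcal L$ is at most twice its conditional mean given $x$. This set has probability at least $1/2$ under $\mathcal N(\zeta,I)$. By the Cauchy--Schwarz inequality, it has probability at least $e^{-|\zeta|^2}/4$ under $\mathcal N(0,I)$.

Draw a list of $\lceil4Ae^{36Ar/\lambda}\rceil$ independent points from $\mathcal N(0,I)$. It misses a given $\Omega_x$ with probability at most $e^{-A}\le1/A$. If the list meets $\Omega_x$, use its first point in $\Omega_x$ in (\ref{eq:Hb}). Otherwise put $H=0$ and $b=0$, so that $\mathcal L=|Tx^{\otimes3}|^2$. The stated bound holds on average over the list, and hence for some list. The pair $(H,b)$ is determined by $q$ and the chosen point, which gives the count.
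\end{IEEEproof}

Let $u$ be a random vector in $\R^r$ with $\E[uu^\top]=I$, and let $\mathcal Y$ be a partition of the probability space. Put $\Sigma=\E[uu^\top\mid\mathcal Y]$, and let $P_{\mathcal Y}$ be the spectral projection of $\Sigma$ for the eigenvalues that are at least $8$. The quantity
\[
\Delta(\mathcal Y):=\E|P_{\mathcal Y}u|^2=\E\,\Tr(P_{\mathcal Y}\Sigma)
\]
measures how much the partition concentrates $u$. The next lemma says that if no small partition does this, then $u$ is close to a vector with small fourth moments.

\begin{lemma}
\label{lem:dichotomy}
Let $u$ be as above, and let $A,\kappa\ge1$. At least one of the following holds.
\begin{enumerate}
\item[(a)] Some partition $\mathcal Y$ with at most $\exp\{CA(1+\sqrt r/\kappa)\ln(3r)\}$ cells has $\Delta(\mathcal Y)\ge r/A$.
\item[(b)] Some random vector $x$ on the same space satisfies
\[
\E[xx^\top]\preceq I,\quad|x|^2\le16r,\quad\E|u-x|^2\le Cr/A,\quad\big|\E[x^{\otimes4}]\big|^2\le C\kappa^2r^2 .
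\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $u_0=u\,\mathbf 1(|u|^2\le16r)$, $\lambda=\kappa\sqrt r$ and $\Lambda=A\lambda^2$. Let $x$ minimize the coercive function
\[
\tfrac12\,\E|u_0-x|^2+\tfrac1{8\Lambda}\big|\E[x^{\otimes4}]\big|^2
\]
over all random vectors. With $T$ as in Lemma \ref{lem:cubic}, the first order condition is
\begin{equation}
\label{eq:first}
u_0-x=\Lambda^{-1}Tx^{\otimes3}.
\end{equation}
Now $\langle x,Tx^{\otimes3}\rangle\ge0$, so
\[
0\le\langle x,u_0-x\rangle\le|u_0|^2/4\le4r .
\]
This implies $|x|\le|u_0|$ and (\ref{eq:pointwise}). Also $\E[(u_0-x)x^\top]=\Lambda^{-1}TT^\top\succeq0$, and therefore $\E[xx^\top]\preceq\E[u_0u_0^\top]\preceq I$. Define
\[
\mathcal E:=\E\langle u_0,u_0-x\rangle=\E|u_0-x|^2+\Lambda^{-1}|T|^2 .
\]
Apply Lemma \ref{lem:cubic} and divide its $H$ and $b$ by $\Lambda$. By (\ref{eq:first}),
\begin{equation}
\label{eq:affine}
u_0-x=Hx+b+e,\quad\text{where}\quad\E\big[|e|^2+|H|^2+|b|^2/r\big]\le C\mathcal E/A .
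\end{equation}

Let $\mathcal Y$ consist of the event $\{|u|^2>16r\}$ and the level sets of $(H,b)$ on its complement, omitting empty sets. This partition has the size required in (a). Suppose that $\Delta:=\Delta(\mathcal Y)<r/A$. On the first cell, $\Tr\Sigma>16r$, while the eigenvalues below $8$ sum to at most $8r$. Hence $\E|u-u_0|^2\le2\Delta$.

Put $w=(I-P_{\mathcal Y})u_0$. It vanishes on the first cell. On each other cell, $(H,b)$ is constant and $\E[ww^\top\mid\mathcal Y]\preceq8I$. Thus $\E|H^\top w|^2\le8\E|H|^2$ and $\E\langle w,b\rangle^2\le8\E|b|^2$. Using (\ref{eq:affine}) and the Cauchy--Schwarz inequality,
\begin{align*}
\mathcal E&=\E\langle P_{\mathcal Y}u_0,u_0-x\rangle+\E\langle w,Hx+b+e\rangle\\
&\le\sqrt{\Delta\mathcal E}+\sqrt{8r\,\E|H|^2}+\sqrt{8\,\E|b|^2}+\sqrt{r\,\E|e|^2}\ \le\ C\sqrt{r\mathcal E/A}.
\end{align*}
So $\mathcal E\le Cr/A$. It follows that $\E|u-x|^2\le Cr/A$ and $|T|^2\le\Lambda\mathcal E\le C\kappa^2r^2$, which is (b).
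\end{IEEEproof}

\subsection{\bf{Tame rectangles}}
Let $M$ be a real matrix of rank at most $k$ whose rows and columns carry probability measures. A \emph{rectangle} $R$ is the product of a non-empty set of rows and a non-empty set of columns. We write $\pi(R)$ for its product measure and $\E_R$ for the conditional mean on $R$. We put $\sigma(R)=(\E_RM^2)^{1/2}$. On $R$, the matrix has a singular value decomposition
\begin{equation}
\label{eq:svd}
M(i,j)=u(i)^\top Dv(j),\qquad\E_R[uu^\top]=\E_R[vv^\top]=I,
\end{equation}
where $D$ is diagonal with at most $k$ positive entries $s_l$, and $\sum_ls_l^2=\sigma(R)^2$.

\begin{definition}
\label{def:tame}
Let $\kappa\in[1,\sqrt k]$. A rectangle $R$ is \emph{$\kappa$-tame} if there is a matrix $N$ on $R$, each of whose rows and columns has mean square at most $16$, such that
\[
\max_{i,j}|N(i,j)|\le C_0\kappa\sqrt\ell\quad\text{and}\quad\E_R[MN]\ge\frac{\sigma(R)}{C_0\sqrt\ell}.
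\]
Here $MN$ is the entrywise product, and $C_0$ is an absolute constant that is fixed in the next proof.
\end{definition}

From now on, $|M|$ denotes the entrywise absolute value. On a $\kappa$-tame rectangle,
\begin{equation}
\label{eq:reverse}
\sigma(R)\le C_0^2\kappa\ell\,\E_R|M| .
\end{equation}
To measure progress towards tameness, we use
\[
\Phi(R):=\Big(\sum_ls_l^{2\beta}\Big)^{1/(2\beta)},\qquad\beta:=1-\frac1{2\ell}\in(1/2,1).
\]
By H\"older's inequality, $\sigma(R)\le\Phi(R)\le2\sigma(R)$.

\begin{lemma}
\label{lem:cut}
A rectangle $R$ that is not $\kappa$-tame can be partitioned into at most $\exp(C\ell^2\sqrt k/\kappa)$ rectangles $R'$ such that
\[
\sum_{R'}\pi(R')\Phi(R')\le(1-c\ell^{-3})\,\pi(R)\Phi(R).
\]
\end{lemma}

\begin{IEEEproof}
Note that $\sigma:=\sigma(R)>0$. The singular values below $\sigma/\sqrt{2k}$ contribute at most half of $\sigma^2$. The others lie in at most $2\ell$ intervals $[s,2s]$ with $s\le\sigma$. Hence, for one such $s$, the set $B=\{l:s\le s_l\le2s\}$ has a size $r$ with
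\begin{equation}
\label{eq:block}
s^2r\ge\sigma^2/(16\ell).
\end{equation}
Apply Lemma \ref{lem:dichotomy}, with $A=C_1\ell$, to the subvectors $u_B$ and $v_B$ of (\ref{eq:svd}).

Suppose that (b) holds for both, with vectors $x(i)$ and $z(j)$. Put $N_0=\langle x,z\rangle/\sqrt r$. Its rows and columns have mean square at most $16$, and
\[
\E_RN_0^4=r^{-2}\big\langle\E_R[x^{\otimes4}],\E_R[z^{\otimes4}]\big\rangle\le C\kappa^2 .
\]
Let $N=N_0\mathbf 1(|N_0|\le\kappa\sqrt A)$, so that $\E_R(N-N_0)^2\le C/A$. The identity
\[
\langle u_B,v_B\rangle-\langle x,z\rangle=\langle u_B-x,v_B\rangle+\langle x,v_B-z\rangle
\]
shows that $\E_R(N_0-\langle u_B,v_B\rangle/\sqrt r)^2\le C/A$. Since $\E_R[M\langle u_B,v_B\rangle]=\sum_{l\in B}s_l\ge sr$, we obtain
\[
\E_R[MN]\ge s\sqrt r-\frac{C\sigma}{\sqrt A}\ge\frac{\sigma}{8\sqrt\ell}
\]
when $C_1$ is a large enough absolute constant. With $C_0=\max\{8,\sqrt{C_1}\}$, this makes $R$ tame, a contradiction.

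We may therefore assume that (a) holds for $u_B$, the case of $v_B$ being symmetric. Cut the rows of $R$ according to $\mathcal Y$. On a resulting rectangle $R'$, the coordinates of $v$ are still orthonormal. Hence
\[
\Phi(R')^{2\beta}=\Tr X^\beta,\quad\text{where } X=D\,\E_{R'}[uu^\top]D,
\]
and the mean of $X$ over the cells is $D^2$. Let $X_B$ be the principal submatrix indexed by $B$. The diagonal of $X$ in any orthonormal basis is majorized by its eigenvalues, so concavity gives
\begin{equation}
\label{eq:pinch}
\Tr X^\beta\le\Tr X_B^\beta+\sum_{l\notin B}X_{ll}^\beta .
\end{equation}
For $t\in[s^2,4s^2]$ and $\xi\ge0$ we have
\begin{equation}
\label{eq:scalar}
\xi^\beta\le t^\beta+\beta t^{\beta-1}(\xi-t)-c(1-\beta)s^{2\beta-2}\,\xi\,\mathbf 1(\xi\ge8s^2).
\end{equation}
Indeed, with $\rho=\xi/t$, the gap in the tangent inequality equals $t^\beta\beta(1-\beta)\int_1^\rho(\rho-w)w^{\beta-2}dw$. When $\rho\ge2$, the part of this integral over $[1,3/2]$ is at least $\rho/18$.

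Let $\xi_a$ be the eigenvalues of $X_B$, with orthonormal eigenvectors $e_a$. Apply (\ref{eq:scalar}) with $\xi=\xi_a$ and $t=s_l^2$, and sum with the doubly stochastic weights $e_a(l)^2$. This gives
\[
\Tr X_B^\beta\le\sum_{l\in B}\big[s_l^{2\beta}+\beta s_l^{2\beta-2}(X_{ll}-s_l^2)\big]-c(1-\beta)s^{2\beta-2}\sum_a\xi_a\mathbf 1(\xi_a\ge8s^2).
\]
The ordered eigenvalues of $X_B$ are at least $s^2$ times those of $\E_{R'}[u_Bu_B^\top]$. So the last sum has mean at least $s^2\Delta(\mathcal Y)\ge s^2r/A$. Averaging (\ref{eq:pinch}) over the cells, with Jensen's inequality for $l\notin B$, we get
\[
\sum_{R'}\frac{\pi(R')}{\pi(R)}\,\Phi(R')^{2\beta}\le\Phi(R)^{2\beta}-c(1-\beta)\frac{s^{2\beta}r}{A}.
\]
By (\ref{eq:block}), $s^{2\beta}r\ge\sigma^{2\beta-2}s^2r\ge c\,\Phi(R)^{2\beta}/\ell$. The right side is therefore at most $(1-c\ell^{-3})\Phi(R)^{2\beta}$. Since $1<2\beta<2$, Jensen's inequality finishes the proof.
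\end{IEEEproof}

\begin{theorem}
\label{thm:partition}
Let $M$ have rank at most $k$ and satisfy $(\E M^2)^{1/2}\le2k\,\E|M|$. Let $\kappa\in[1,\sqrt k]$ and $\delta\in(0,1/2]$. Then there is a partition into at most $\exp\{C\ell^6\sqrt k/(\kappa\delta)\}$ rectangles such that
\[
\sum_{R\text{ not $\kappa$-tame}}\pi(R)\sigma(R)\le\delta\,\E|M| .
\]
In particular, for $\kappa=1$ the sum of $\pi(R)\sigma(R)$ over all the rectangles is at most $C\ell\,\E|M|$.
\end{theorem}

\begin{IEEEproof}
Start with the whole matrix. In each round, apply Lemma \ref{lem:cut} to every rectangle that is not tame. The sum of $\pi(R)\Phi(R)$ over these rectangles is initially at most $4k\,\E|M|$, and each round multiplies it by at most $1-c\ell^{-3}$. So $C\ell^3\ln(4k/\delta)\le C\ell^4/\delta$ rounds suffice. The last assertion follows from (\ref{eq:reverse}).
\end{IEEEproof}

\section{Norming spaces for general models}
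\label{sec:main}
On a tame rectangle, a polynomial of low degree in the normalized entries serves as a substitute for the sign of $M$.

\begin{lemma}
\label{lem:polynomial}
For each odd positive integer $L$ there is an odd polynomial $\chi$ of degree $2L-1$ such that $z/(z+5/L)\le\chi(z)\le1$ for $z\in[0,1]$.
\end{lemma}

\begin{IEEEproof}
Let $T_L$ be the Chebyshev polynomial. Put $\omega(t)=(T_L(t)/t)^2$ and $\chi(z)=\int_0^z\omega\big/\int_0^1\omega$. Since $|T_L(\sin\varphi)|=|\sin L\varphi|$, we have $\omega(t)\le\min\{L^2,t^{-2}\}$ on $(0,1]$ and $\omega(t)\ge4L^2/\pi^2$ on $(0,1/L]$. For $0<z<1$ it follows that
\[
\frac{\chi(z)}{1-\chi(z)}\ge\frac{4L^2\min\{z,1/L\}}{\pi^2\min\{2L,1/z\}}\ge\frac{Lz}5,
\]
which is the required lower bound.
\end{IEEEproof}

\begin{proposition}
\label{prop:matrix}
Let $M$ be as in Theorem \ref{thm:partition}, and let $\eta\in(0,\sqrt k]$. There is a matrix $G$ with entries in $[-1,1]$ and rank at most $\exp(C\sqrt k\,\ell^7/\eta)$ such that $\E[GM]\ge\E|M|/(1+\eta)$.
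\end{proposition}

\begin{IEEEproof}
Take the partition of Theorem \ref{thm:partition} and an odd $L\ge\sqrt k/\kappa$. The parameters are chosen below. Put $G=0$ on the rectangles that are not tame. On a tame rectangle $R$, let $\tilde u=D^{1/2}u$ and $\tilde v=D^{1/2}v$. Then $M=\langle\tilde u,\tilde v\rangle$ and
\[
\E_R|\tilde u|^2=\E_R|\tilde v|^2=\Tr D\le\sqrt k\,\sigma(R).
\]
Define $G=\chi\big(M/(|\tilde u||\tilde v|)\big)$ on $R$, with $0/0=0$. Each row of this block is a polynomial of degree less than $2L$ in $\tilde v/|\tilde v|$, so the block has rank at most $(k+1)^{2L}$. Summing over the blocks,
\begin{equation}
\label{eq:rankG}
\operatorname{rank}G\le\exp\{C\ell^6\sqrt k/(\kappa\delta)+2L\ell\}.
\end{equation}
Let $U=5|\tilde u||\tilde v|/L$. By Lemma \ref{lem:polynomial},
\begin{equation}
\label{eq:GM}
GM\ge\frac{M^2}{|M|+U}\ge|M|-U\quad\text{on } R .
\end{equation}

(i) Suppose that $\eta\le162C_0^2\ell$. Take $\kappa=1$ and $\delta=\min\{\eta,1\}/4$, and let $L$ be the least odd integer above $5C_0^2\ell\sqrt k/\delta$. By (\ref{eq:reverse}), $\E_RU\le5\sqrt k\,\sigma(R)/L\le\delta\,\E_R|M|$ on every tame rectangle. Therefore
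\[
\E[GM]\ge(1-\delta)^2\,\E|M|\ge\E|M|/(1+\eta).
\]

(ii) Otherwise take $\kappa=\eta/(162C_0^2\ell)$ and $\delta=1/2$, and let $L$ be the least odd integer that is at least $\sqrt k/\kappa$. Let $N$ be as in Definition \ref{def:tame}, and put $a=\E_R|MN|$. Using $2|\tilde u||\tilde v|\le|\tilde u|^2+|\tilde v|^2$ and the bounds on the rows and columns of $N$,
\[
\E_R[N^2U]\le80\sqrt k\,\sigma(R)/L\le80C_0\kappa\sqrt\ell\,a .
\]
By (\ref{eq:GM}) and the Cauchy--Schwarz inequality,
\[
a^2\le\E_R[GM]\;\E_R\big[N^2(|M|+U)\big]\le81C_0\kappa\sqrt\ell\,a\,\E_R[GM].
\]
Hence $\E_R[GM]\ge\sigma(R)/(81C_0^2\kappa\ell)\ge2\,\E_R|M|/\eta$. The tame rectangles carry at least half of $\E|M|$, so $\E[GM]\ge\E|M|/\eta$.

In both cases, (\ref{eq:rankG}) gives the stated rank.
\end{IEEEproof}

Proposition \ref{prop:matrix} concerns an average over the rows. The minimax theorem turns it into a statement about every row, and this gives the main result.

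\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. For every $k$-dimensional subspace $\F$ of $L^1$ and every $\eta\in(0,\sqrt k]$, there is a $(1+\eta)$-norming space $\V$ for $\F$ with
\[
\dim\V\le\exp\big(C\sqrt k\,\ln^7(3k)/\eta\big).
\]
\end{theorem}

\begin{IEEEproof}
Put $\rho=(1+\eta/2)^{-1}$ and $\tau=[\rho-(1+\eta)^{-1}]/4<1/4$. Take an Auerbach basis $e_1,\ldots,e_k$ of $\F$. Thus $\|e_l\|_1=1$, and $\max_l|a_l|\le\|e\|_1$ whenever $e=\sum_la_le_l$. Let $q=\frac1k\sum_l|e_l|$, a probability density, and let $\xi=[e_1,\ldots,e_k]^\top/q$, with $\xi=0$ where $q=0$. Then $e=\langle a,\xi\rangle q$ and $\sum_l|\xi_l|\le k$. Round the coordinates of $\xi$ towards zero to get a map $\hat\xi$ with finitely many values and $\sum_l|\xi_l-\hat\xi_l|\le\tau$.

Let $\mathcal A$ be a $\tau$-net of the unit sphere of $\F$ with at most $(3/\tau)^k$ points. Consider the matrix $M(e,\hat\xi)=\langle a,\hat\xi\rangle$ with rows $e\in\mathcal A$, and give its columns the law of $\hat\xi$ under $q$. It has rank at most $k$, its entries are bounded by $k$, and each of its rows has absolute mean at least $1-\tau$. So Proposition \ref{prop:matrix} applies, with $\eta/2$, to every probability measure on $\mathcal A$. Rows and columns of mass zero are omitted and then filled with zeros. In each case we get a matrix $G$ with entries in $[-1,1]$, rank at most $m_0=\exp(C\sqrt k\,\ell^7/\eta)$ and $\E[GM]\ge\rho-\tau$.

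The matrices with entries in $[-1,1]$ and rank at most $m_0$ form a compact set. By the minimax theorem, there is a distribution on this set under which every row mean of $GM$ has expectation at least $\rho-\tau$. These row means lie in $[-2,2]$. Let $\bar G$ be the average of $J=\lceil Ck\tau^{-2}\ln(3/\tau)\rceil$ independent draws. By Hoeffding's inequality and a union bound, with positive probability every row mean of $\bar GM$ is at least $\rho-2\tau$. Fix such a $\bar G$.

Let $\V$ be the span of the functions $g_e=\bar G(e,\hat\xi(\cdot))$, $e\in\mathcal A$. Its dimension is at most $Jm_0$. This is within the stated bound, since $\ln J\le C(\ell+|\ln\eta|)$. We have $\|g_e\|_\infty\le1$ and $\int g_ee\ge\rho-3\tau$. Finally, every unit vector $e'\in\F$ is within $\tau$ of some $e\in\mathcal A$, and then $\int g_ee'\ge\rho-4\tau=(1+\eta)^{-1}$.
\end{IEEEproof}

\begin{corollary}
\label{cor:tradeoff}
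Let $K(k,m)$ be the infimum of those $K$ for which every $k$-dimensional subspace of every $L^1$ has a $K$-norming space of dimension at most $m$. For $m\ge\max\{k,2\}$,
\[
c\Big(1+\frac{\sqrt k}{\ln m}\Big)\le K(k,m)\le1+\frac{C\sqrt k\,\ln^7(3k)}{\ln m}.
\]
\end{corollary}

\begin{IEEEproof}
The lower bound follows from Proposition \ref{prop:lower} and $K\ge1$. For the upper bound, put $\eta=C\sqrt k\,\ell^7/\ln m$. Use Theorem \ref{thm:main} if $\eta\le\sqrt k$, and Example \ref{ex:lewis} otherwise.
\end{IEEEproof}

\section{Applications: Robust estimation from fixed averages}
\label{sec:applications}
Call a model \emph{smooth at $\theta_0$} if its densities have a common support, $\theta\mapsto p_\theta$ is continuously differentiable in $L^1$ near $\theta_0$, and the $k$ partial derivatives at $\theta_0$ are linearly independent. The score at $\theta_0$ is $s=\nabla p_{\theta_0}/p_{\theta_0}$.

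\subsection{Bounded-influence estimation under general models}
In this subsection, $\E$ denotes expectation under $p_{\theta_0}$. An \emph{influence function} for $a^\top\theta$, where $a\ne0$, is a function $\psi$ with $\E\psi=0$ and $\E[\psi s]=a$. The corresponding gross-error sensitivity is $\|\psi\|_\infty$, and the asymptotic variance is $\E\psi^2$ \cite{HampelRRS86}.

\begin{theorem}
\label{thm:local}
Let the model be smooth at $\theta_0$, and let $\eta\in(0,\sqrt k]$. There is a bounded statistic $f$ of dimension $m\le\exp(C\sqrt k\,\ell^7/\eta)$ with the following property. For every $a\ne0$ and every bounded influence function $\psi$ for $a^\top\theta$, there is a constant $k\times m$ matrix $W$ such that (\ref{eq:projection}) defines a Fisher consistent estimator $\hat\theta$ near $\theta_0$, and the influence function $\tilde\psi$ of $a^\top\hat\theta$ satisfies
\[
\|\tilde\psi\|_\infty\le(1+\eta)\|\psi\|_\infty,\qquad\E\tilde\psi^2\le(1+\eta)\big(\E\psi^2+\eta\|\psi\|_\infty^2\big).
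\]
\end{theorem}

\begin{IEEEproof}
Let $\mathbb H$ be the span of $1,s_1,\ldots,s_k$. Apply Theorem \ref{thm:main} to $\F=\{hp_{\theta_0}:h\in\mathbb H\}$, and let $f$ be a basis of $\V$. The set $\mathcal K=\{g\in\V:\|g\|_\infty\le1\}$ is compact and convex. Put $\rho=(1+\eta)^{-1}$. After scaling $a$ and $\psi$, we may assume that $\|\psi\|_\infty=1$.

Fix $h\in\mathbb H$. For $t\in[-1,1]$, choose $g_t\in\mathcal K$, measurably in $t$, with $\E[g_t(h-t)]\ge\rho\,\E|h-t|$. Let $g=\frac12\int_{-1}^1g_t\,dt\in\mathcal K$. At every sample point,
\begin{align*}
\frac12\int_{-1}^1g_t(h-t)\,dt&\le g(h-g)+\frac12\int_{-1}^1|g-t|\,dt=gh+\frac{1-g^2}2,\\
\frac12\int_{-1}^1|h-t|\,dt&\ge\frac12\int_{-1}^1\operatorname{sgn}(\psi-t)(h-t)\,dt=\psi h+\frac{1-\psi^2}2 .
\end{align*}
So for each $h\in\mathbb H$ there is a $g\in\mathcal K$ with
\[
\E[(g-\rho\psi)h]+\tfrac12\E[1-g^2]-\tfrac\rho2\E[1-\psi^2]\ge0 .
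\]
The left side is concave in $g$ and affine in $h$. By the minimax theorem \cite{Sion58}, one $g\in\mathcal K$ works for all $h$. For this $g$, the term that is linear in $h$ must vanish, and $1-\E g^2\ge\rho(1-\E\psi^2)$. Hence $\tilde\psi=g/\rho$ lies in $\V$, is an influence function for $a^\top\theta$, and satisfies both bounds.

Complete $a_1=a$ to a basis $a_1,\ldots,a_k$ of $\R^k$. Since $\V$ is norming, it represents every linear functional on $\F$. So it contains an influence function $\psi_r$ for each $a_r^\top\theta$, and we take $\psi_1=\tilde\psi$. Define $W$ by $Wf=[\psi_1,\ldots,\psi_k]^\top$. The Jacobian $J$ of $\theta\mapsto W\E_\theta[f]$ at $\theta_0$ has rows $a_r^\top$ and is invertible. By the inverse function theorem, (\ref{eq:projection}) defines $\hat\theta$ locally, with influence function $J^{-1}Wf$. Finally, $a^\top J^{-1}Wf=\tilde\psi$.
\end{IEEEproof}

\begin{remark}
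The statistic $f$ depends neither on the target $a$ nor on the desired balance between variance and sensitivity. Both enter only through $W$, and can be chosen after the sample has been discarded. The exponent $\sqrt k$ is necessary for Student and Cauchy models. There, the median of $v^\top X$ has sensitivity $1/\|e_v\|_1$, where $e_v$ is the derivative of $p_\theta$ in the unit direction $v$. Every influence function for $v^\top\theta$ has $\int\tilde\psi e_v=1$. So a space that matches all these medians within a factor $1+\eta$ is $(1+\eta)$-norming, and Proposition \ref{prop:lower} applies.
\end{remark}

\subsection{Minimum distance estimation under power-law families}
We now estimate the whole density. Say that a family $\Pi$ with a common support $\mathbb S$ has \emph{$\alpha$-dimension at most $k$} if the functions $p^{\alpha-1}$, $p\in\Pi$, lie in a linear space of dimension $k$ on $\mathbb S$. For $\alpha=1$, read $\ln p$ in place of $p^{\alpha-1}$. The families $\mathbb B^{(\alpha)}$, $\mathbb M^{(\alpha)}$ and $\mathscr E^{(2-\alpha)}$ of \cite{GayenK21}, with a fixed support and $k-2$ defining statistics, have this property. So do the exponential families, with $\alpha=1$.

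\begin{theorem}
\label{thm:global}
Let $\eta\in(0,1]$, and consider either of the following cases.
\begin{enumerate}
\item[(a)] $\Pi$ has $\alpha$-dimension at most $k$, and there are a density $q$ and a constant $\Gamma\ge1$ with $\Gamma^{-1}\le(p/q)^{2-\alpha}\le\Gamma$ on $\mathbb S$ for all $p\in\Pi$.
\item[(b)] $\Pi$ is the restriction of a $k$-parameter model that is smooth at $\theta_0$ to a sufficiently small ball about $\theta_0$, and $\Gamma=1$.
\end{enumerate}
Then there are a bounded statistic $f$ of dimension at most $\exp(C\Gamma^2\sqrt k\,\ell^7/\eta)$ and an estimator $\hat p\in\Pi$, depending on the sample only through $\bar f$, such that for a sample from any distribution $P$,
\[
\E\|\hat p-P\|_1\le(3+\eta)\inf_{p\in\Pi}\|p-P\|_1+C\sqrt{\frac{k\ln(2\Gamma/\eta)}n}.
\]
\end{theorem}

\begin{IEEEproof}
In case (a), let $\F$ be spanned by the functions
\[
e=q^{2-\alpha}\,\frac{p^{\alpha-1}-p'^{\,\alpha-1}}{\alpha-1},\qquad p,p'\in\Pi,
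\]
where the fraction means $\ln(p/p')$ if $\alpha=1$. By the mean value theorem, $p-p'=we$ for a function $w$ with values in $[\Gamma^{-1},\Gamma]$. So $\F\subset L^1$ and $\dim\F\le k$. In case (b), let $\F$ be spanned by the partial derivatives at $\theta_0$.

Put $\delta=\eta/(16\Gamma^2)$. Take a $(1+\delta)$-norming space $\V$ from Theorem \ref{thm:main}, a basis $f$ of it, and the set $\mathcal G$ of Example \ref{ex:net}. For a signed measure $\mu$, write $\|\mu\|_{\mathcal G}=\max_{g\in\mathcal G}|\int g\,d\mu|$. We claim that
\begin{equation}
\label{eq:pairs}
\|p-p'\|_{\mathcal G}\ge(1-\eta/4)\|p-p'\|_1\quad\text{for } p,p'\in\Pi .
\end{equation}
In case (a), choose $g$ for $e$ by (\ref{eq:net}). Since $|e|-ge\ge0$,
\[
\|p-p'\|_1-\int g\,(p-p')=\int w\,(|e|-ge)\le2\delta\Gamma\|e\|_1\le2\delta\Gamma^2\|p-p'\|_1 .
\]
In case (b), $p_\theta-p_{\theta'}=(\theta-\theta')^\top\nabla p_{\theta_0}+o(|\theta-\theta'|)$ in $L^1$ as $\theta,\theta'\to\theta_0$. The norm of the main term is at least a fixed multiple of $|\theta-\theta'|$. So (\ref{eq:net}) gives (\ref{eq:pairs}) on a small ball.

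Let $P_n$ be the empirical measure, and let $\hat p$ minimize $\|p-P_n\|_{\mathcal G}$ over $\Pi$ up to $n^{-1/2}$. It can be chosen measurably from a countable subset of $\Pi$, and it is a function of $\bar f$. For every $p\in\Pi$, (\ref{eq:pairs}) gives
\[
\|\hat p-p\|_1\le(1+\eta/2)\big(2\|p-P\|_1+2\|P-P_n\|_{\mathcal G}+n^{-1/2}\big).
\]
By Hoeffding's lemma, $\E\|P-P_n\|_{\mathcal G}\le\sqrt{2\ln(2(3/\delta)^k)/n}$. Adding $\|p-P\|_1$ and taking the infimum over $p$ proves the theorem.
\end{IEEEproof}

\begin{remark}
The last step is the argument of Yatracos \cite{Yatracos85}. What is new is that its exponentially many tests can be placed in a linear space of much smaller dimension. For $\alpha=2$ we have $e=p-p'$, and no assumption on supports or likelihood ratios is needed. The theorem thus holds, with $\Gamma=1$, for the mixtures of any $k$ given distributions.
\end{remark}

\begin{remark}
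Some restriction such as (a) or (b) is needed for (\ref{eq:pairs}). In the normal location family on the line, $\E_\theta[f]$ has an accumulation point as $\theta\to\infty$ for every bounded $f$. So there are nearly singular pairs whose expected statistics are arbitrarily close.
\end{remark}

\section{Summary and concluding remarks}
\label{sec:summary}
Reduction to sample averages can be reconciled with optimal robustness in every smooth model. In the worst case this takes $\exp(k^{1/2+o(1)})$ averages. With $m$ averages, the loss is a factor $1+\sqrt k/\ln m$, up to logarithms of $k$. In this sense the Student and Cauchy location models are as hard as any model with the same number of parameters.

Three limitations remain. First, we do not know whether the factor $\ln^7(3k)$ can be removed, and because of it our bound improves on nets only for very large $k$. Second, the proof gives the existence of the statistics and no efficient construction. Third, outside the families of Theorem \ref{thm:global}(a), the statistics depend on the point $\theta_0$. It would be of interest to know whether the dependence on $\Gamma$ in that theorem can be made logarithmic.

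\section*{Appendix: Lower bound for Student and Cauchy models}
We prove Proposition \ref{prop:lower} by a Gaussian version of the polynomial method of \cite{Razborov03,Sherstov11}. The density $p_0$ is a mixture of the laws $\mathcal N(0,t^2I)$, with a mixing law $\mu$ for which $b:=\int t^{-1}\mu(dt)$ is finite. Let $Z$ and $Z'$ be independent standard normal vectors in $\R^k$. The derivative $e_v$ of $p_\theta$ at $0$ in the direction $v\in\R^k$ satisfies
\begin{equation}
\label{eq:mixture}
\int ge_v=\int t^{-1}\,\E\big[g(tZ)\langle v,Z\rangle\big]\,\mu(dt),\qquad\|e_v\|_1=b\,\E|\langle v,Z\rangle| .
\end{equation}

Let $\dim\V\le m$ and fix $t$. For each $v$, choose $g_v\in\V$, measurably in $v$, to maximize $\E[g(tZ)\langle v,Z\rangle]$ subject to $\|g\|_\infty\le1$. In the $L^2$ space of the standard normal law, expand $g_v(t\,\cdot)=\sum_ic_i(v)h_i$ in a fixed orthonormal system of at most $m$ functions. Then $\sum_ic_i(v)^2\le1$. For $|z|<1$, Mehler's formula gives
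\[
\phi(z):=\E\Big[g_{Z'}\big(t(zZ'+\sqrt{1-z^2}\,Z)\big)\Big]=\sum_{j\ge0}a_jz^j,\qquad a_j=\sum_i\E\big[c_i(Z)h_i^{(j)}(Z)\big],
\]
where $h_i^{(j)}$ is the Hermite component of $h_i$ of degree $j$. Thus $|\phi|\le1$, $|a_j|\le\sqrt m$, and $a_1=\E[g_{Z'}(tZ)\langle Z',Z\rangle]$.

Let $L=\lceil\log_2m\rceil$. The Taylor polynomial of $\phi$ of degree $L$ is bounded by $1+\sqrt m\,2^{-L}\le2$ on $[-1/2,1/2]$. Bernstein's inequality at the centre of this interval gives $a_1\le4L$. If $\V$ is $K$-norming, then averaging (\ref{eq:mixture}) over $v=Z'$ yields
\[
b\,\E|\langle Z',Z\rangle|\le4LKb .
\]
Since $\E|\langle Z',Z\rangle|\ge2\sqrt k/\pi$, we conclude that $K\ge\sqrt k/(2\pi L)$.

\end{document}
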